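\documentclass[prl,showpacs,amsmath,amssymb]{revtex4}

\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Tapping and symmetry breaking in Penner matrix models of hetero-RNA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random matrix model of RNA with a Penner interaction is tapped without
reducing it to a single matrix. The length is fixed, the Penner couplings are
positive and the matrix of pairing weights is positive semi-definite. If all
the weights are non-negative, every odd moment is proved to vanish as the
matrix size $N$ grows and the tap is removed. The partition function then
forgets the sign of the tap. The sign condition cannot be dropped: an explicit
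chain of thirteen bases, whose negative weights may be arbitrarily small,
remembers the tap when the Penner coupling is strong enough. Its symmetry is
broken by entropy. In the strong coupling limit its two partition functions
are found in closed form, and coupled copies of it reproduce the ground state
energy of any finite Ising spin glass.
\end{abstract}

\pacs{02.10.Yn, 11.15.Pg, 11.30.Qc, 87.10.-e}

\maketitle

The random matrix model of Orland and Zee \cite{OZ} places a hermitian matrix
at each base of an RNA chain and sorts the folded structures by genus. Garg,
Bhadola and Deo \cite{GBD} added a logarithmic (Penner) interaction at each
base. They took all pairing weights equal, which leaves one matrix in a double
well, and tapped it: a linear source was switched on and then removed. Since
the sign of the source selects a well, they suggested that the model is glassy.
For one matrix, however, eigenvalue repulsion fills the two wells equally. The
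multiple solutions known there share one planar density and differ only at
higher orders in $1/N$ \cite{BDJT}. A chain with unequal weights is a genuine
multi-matrix model. The question answered in this Letter is whether such a
chain can remember the sign of a tap in its \emph{planar} partition function.

Let $V=uu^{T}$ be a real positive semi-definite ($L\times L$) matrix with
$V_{ii}>0$, and let $W_i>0$. Put $\phi_i=\sum_{k=1}^L u_{ik}G_k$, where the
$G_k$ are independent ($N\times N$) hermitian matrices with the Gaussian (GUE)
weight $e^{-\frac N2\Tr G^2}$. Their average is denoted by $\E$. For invertible
$V$ this gives the usual weight
$e^{-\frac N2\sum(V^{-1})_{ij}\Tr\phi_i\phi_j}$. The model tapped by
$h\in\mathbb R^L$ is
\begin{equation}
\langle F\rangle_h=
\frac{\E\big[F\,D\,e^{N\sum_i h_i\Tr\phi_i}\big]}
{\E\big[D\,e^{N\sum_i h_i\Tr\phi_i}\big]},\qquad
D=\prod_{i=1}^L|\det\phi_i|^{N/W_i},\qquad
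Z_L(N,h)=\Big\langle\tr\prod_{i=1}^L(1+\phi_i)\Big\rangle_h ,
\label{model}
\end{equation}
where $\tr$ is the trace divided by the matrix size. The corresponding
probability is $\Pb_h$. At $h=0$ this is Eq.~(1) of \cite{GBD}, and the measure
is symmetric under $\phi\to-\phi$. Throughout, $\|X\|^2=\tr X^\dagger X$ and
$\|X\|_{\op}$ is the operator norm. The answer depends on the signs of the
weights.

\medskip\noindent\textbf{Theorem 1.} \emph{Fix $L,V,W$ as above, with all
$V_{ij}\ge0$. For every odd $k$ and all $i_1,\dots,i_k$,}
\begin{equation}
\big\langle|\tr\phi_{i_1}\cdots\phi_{i_k}|\big\rangle_h\to0,
\qquad\text{\emph{and hence}}\qquad Z_L(N,h)-Z_L(N,-h)\to0,
\end{equation}
\emph{as $N\to\infty$ and $h\to0$, however slowly the tap is removed.}

\medskip
Now take $L=13$, $W_i=w$, $a>0$ and $0<\gamma\le1$, and define $V$ by
\begin{equation}
\sum_{i,j}(V^{-1})_{ij}x_ix_j=\frac1{a^2w}\Big[\sum_{i=1}^{13}x_i^2
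+\gamma\sum_{l=1}^4(x_1-x_{3l-1}-x_{3l}-x_{3l+1})^2\Big].
\label{V13}
\end{equation}
The chain is one base followed by four triples. The only negative weights join
two bases of the same triple. They equal
$-a^2w\gamma(1+6\gamma)/[(1+3\gamma)(1+7\gamma)]$, so their ratio to the
diagonal weights tends to zero with $\gamma$.

\medskip\noindent\textbf{Theorem 2.} \emph{Fix $a$ and $\gamma$, and tap the
chain (\ref{V13}) uniformly, $h_i=\pm h$. Then}
\begin{equation}
\lim_{w\to0}\ \limsup_{h\downarrow0}\ \limsup_{N\to\infty}
\Big\{\big\langle\|\phi_1\mp a\|\big\rangle_{\pm h}
+\big|Z_{13}(N,\pm h)-(1\pm a)^9(1\mp a)^4\big|\Big\}=0 .
\end{equation}
\emph{In particular, the symmetry is spontaneously broken for every
sufficiently small fixed $w$.}

\medskip
Earlier results which exclude symmetry breaking in multi-matrix models do so
through uniqueness. They cover suitably convex actions \cite{GS} and the
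spectral measures of the two-matrix model with bilinear coupling \cite{Gui},
where it is noted that convexity is lost in general for other couplings.
Theorem 1 needs neither convexity nor weak coupling, and it allows any number
of matrices. Its proof adapts the positivity arguments of Vafa and Witten and
of Lieb \cite{VW}, with a reflection which exchanges two halves of the matrix
indices.

In the other direction, asymmetric solutions of the planar loop equations are
known for a two-matrix model with a commutator term \cite{KZ}, but such
solutions need not dominate the integral. An asymmetric equilibrium has been
found numerically in a multi-trace one-matrix model \cite{DG}. Theorem 2 proves
equilibrium symmetry breaking for a single-trace action with only bilinear
couplings between the matrices. The mechanism is order by disorder \cite{Vil},
which also underlies the breaking of centre symmetry in the Eguchi--Kawai model
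\cite{BHN}.

\section{Bounds on the tapped model}

Three bounds are used in both proofs. Below, $C$ and $c$ are positive constants
independent of $N$. Let $R=\sum_kG_k^2$ and $m=L+\sum_i1/W_i$. The
Cauchy--Schwarz inequality gives $\phi_i^2\le V_{ii}R$.

(i) Since $D$ is homogeneous, rescaling all the $G_k$ gives
\begin{equation}
\langle e^{bN^2\tr R}\rangle_0=(1-2b)^{-mN^2/2},\qquad b<1/2 .
\label{gamma}
\end{equation}
Thus $\Pb_0(\max_i\|\phi_i\|>K)\le e^{-N^2}$ for a large constant $K$.

(ii) By symmetry, $\langle e^{N\sum h_i\Tr\phi_i}\rangle_0\ge1$. Also
$|\sum h_i\tr\phi_i|\le C|h|(1+\tr R)$. For small $h$ and any event
${\cal E}$, the Cauchy--Schwarz inequality and Eq.~(\ref{gamma}) therefore give
\begin{equation}
\Pb_h({\cal E})\le\Pb_0({\cal E})^{1/2}\,e^{C|h|N^2}.
\label{tap}
\end{equation}

(iii) Substitute $G_k\to\Lambda G_k\Lambda$ in the denominator of
Eq.~(\ref{model}), with $\Lambda={\rm diag}(2^{-1/4},1,\dots,1)$. The Jacobian
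and $D$ together give the factor $2^{-Nm/2}$, and $\Tr R$ decreases by at least
$R_{11}/2$. If $h^TVh\le1$, then $\sum h_i\Tr\phi_i$ changes by at most
$\sqrt{R_{11}}\le R_{11}/8+2$. Hence
$\langle e^{NR_{11}/8}\rangle_h\le e^{N(m+2)}$. By unitary invariance the same
holds for $\xi^\dagger R\xi$, with $\xi$ any unit vector. The unit sphere has a
$\frac14$-net of at most $81^N$ points, on which
$\max\xi^\dagger R\xi\ge\|R\|_{\op}/2$. Therefore
\begin{equation}
\langle e^{N\|R\|_{\op}/16}\rangle_h\le e^{N(m+7)} .
\label{norm}
\end{equation}
So $\|R\|_{\op}\le16(m+8)$ with probability at least $1-e^{-N}$, and the
exceptional event contributes $o(1)$ to any moment.

\section{Tapping with non-negative weights}

In this section $V_{ij}\ge0$ and $N$ is large. Let $M$ be the even one of $N$
and $N+1$, and let $n_i$ be the largest even integer not exceeding $N/W_i$.
Take ($M\times M$) hermitian Gaussian matrices $\psi_i$ with
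$\E(\psi_i)_{ab}(\psi_j)_{cd}=V_{ij}\delta_{ad}\delta_{bc}/N$, whose upper left
($N\times N$) corners are the $\phi_i$. Let $\tilde\Pb$ and $\tilde\E$ refer to
the Gaussian measure reweighted by $\tilde D=\prod_i(\det\psi_i)^{n_i}$. The
scaling argument (i) applies to this measure as well. Write $\psi'$ and $\psi''$
for the tuples of upper and lower diagonal blocks of size $M/2$.

\subsection{Reflection positivity}

The first step is the duality for characteristic polynomials \cite{BH,OZ},
written for general $V$. Introduce $n=\sum n_i$ labels $\alpha$, of which $n_i$
have $i(\alpha)=i$. Let $A$ be an ($n\times n$) hermitian Gaussian matrix with
\[
\E A_{\alpha\beta}A_{\mu\nu}
=\delta_{\alpha\nu}\delta_{\beta\mu}V_{i(\alpha)i(\beta)}/N .
\]
It exists because $V_{ij}\ge0$. For any hermitian matrices $B_i$,
\begin{equation}
\E\prod_i\det(\psi_i+B_i)^{n_i}
=\E\det\Big(\bigoplus_\alpha B_{i(\alpha)}+\ii A\otimes1\Big).
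\label{dual}
\end{equation}
Indeed, each side is
$\exp(\frac12\sum Q_{pq,rs}\partial_{pq}\partial_{rs})\det$, evaluated at
$\bigoplus B_{i(\alpha)}$. Here $Q_{pq,rs}=\E X_{pq}X_{rs}$, with
$X=\bigoplus\psi_{i(\alpha)}$ on the left and $X=\ii A\otimes1$ on the right.
Since $\partial_{pq}\partial_{rs}\det=-\partial_{ps}\partial_{rq}\det$, one may
replace $Q_{pq,rs}$ by $-Q_{ps,rq}$. This turns the first covariance into the
second.

For a tuple $H$ of hermitian matrices of size $M/2$, define
\[
e_H(X)=e^{N\sum_i\Tr H_iX_i},\qquad
T(H)=e^{\frac N2\sum V_{ij}\Tr H_iH_j}
\det\Big(\bigoplus_\alpha\sum_jV_{i(\alpha)j}H_j+\ii A\otimes1\Big).
\]
Complete the square with the source $H'\oplus(-H'')$ and apply
Eq.~(\ref{dual}). The determinant splits into two factors. As $n$ is even and
$A$ is hermitian, the result is
\[
\E\big[\tilde D\,e_{H'}(\psi')\,e_{H''}(-\psi'')\big]
=\E\big[T(H')\,\overline{T(H'')}\big].
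\]
Consequently
\begin{equation}
\tilde\E\big[F(\psi')F(-\psi'')\big]\ge0
\label{RP}
\end{equation}
for every real linear combination $F$ of the $e_H$. The tuples $\psi'$ and
$-\psi''$ have the same law, which has all exponential moments. By uniqueness
of Laplace transforms the $e_H$ span a dense subspace of its $L^2$ space. So
Eq.~(\ref{RP}) holds for every bounded real $F$.

\subsection{Odd observables}

Fix $\eta,\delta>0$ and an odd $k$, and let $g(x)=x/(1+\eta^2x^2)$. Let $f(X)$
be the real or imaginary part of $\tr g(X_{i_1})\cdots g(X_{i_k})$. Then $f$ is
odd. Since $g$ is a combination of two resolvents, $f$ is Lipschitz for
$\|\cdot\|$, and perturbations of rank $r$ change it by at most $Cr/N$. Put
$\Delta=f(\psi')-f(\psi'')$.

Apply Eq.~(\ref{RP}) to the odd function
$F={\bf 1}_{f>\delta}-{\bf 1}_{f<-\delta}$. It shows that the product
$F(\psi')F(\psi'')$ equals $-1$ at least as often as it equals $1$. If the
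product is $-1$, then $|\Delta|>2\delta$. If $|f(\psi')|>3\delta$, then either
the product is $1$ or $|\Delta|>2\delta$. Hence
\begin{equation}
\tilde\Pb\big(|f(\psi')|>3\delta\big)\le2\,\tilde\Pb\big(|\Delta|>2\delta\big).
\label{two}
\end{equation}

Unitary invariance makes the right side very small. Fix $\psi$ with all
$\|\psi_i\|\le K$, and regard $\Delta$, evaluated on $U\psi U^\dagger$, as a
function of a Haar unitary $U$. Replace by zero the eigenvalues of each $\psi_i$
which exceed $K'$ in modulus. This change has rank at most $MK^2/K'^2$, so for
a large constant $K'$ it alters $\Delta$ by at most $\delta$. The altered
function has mean zero, as is seen by exchanging the two blocks. It is Lipschitz
in the Hilbert--Schmidt metric with constant $\lambda=CK'N^{-1/2}$. A
$\lambda$-Lipschitz function on $U(M)$ deviates from its mean by more than
$\delta$ with probability at most $2e^{-cM\delta^2/\lambda^2}$ \cite{MM}. With
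(i) and Eq.~(\ref{two}), this gives
\begin{equation}
\tilde\Pb\big(|f(\psi')|>3\delta\big)\le e^{-cN^2}.
\label{LD}
\end{equation}

\subsection{General exponents and odd $N$}

To return to the original measure, it is shown that for any event ${\cal E}$
determined by $\phi$,
\begin{equation}
\Pb_0({\cal E})\le e^{CN\log N}\,\tilde\Pb({\cal E})+e^{-N^2}.
\label{comp}
\end{equation}

(a) For real $b_i\ge0$ let $D_b=\prod|\det\phi_i|^{b_i}$. The function
$\log\E D_b$ is convex, and it is $O(N^2)$ on the box $0\le b_i\le2N/W_i$. The
upper bound follows from $|\det\phi_i|\le\|\phi_i\|^N$. For the lower bound,
choose $x\in\mathbb R^L$ with all $|(ux)_i|\ge2$. For small $c$, the event that
all $\|G_k-x_k\|_{\op}\le c$ forces $D_b\ge1$, and it has Gaussian probability
at least $e^{-CN^2}$. Convexity now bounds the slope by $CN$ in the middle of
the box, so $\E D\ge e^{-CN}\E D_n$, where $D_n$ has exponents $n_i$. Also
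$D\le e^{CN}D_n$ when all $\|\phi_i\|\le K$. This proves Eq.~(\ref{comp}) for
even $N$.

(b) For odd $N$ it remains to show
\[
\E[\tilde D\,|\,\phi]\ge e^{-CN\log N}D_n,\qquad
\E D_n\ge e^{-CN\log N}\,\E\tilde D .
\]
A real variable $x$ with density at most $\rho$ obeys
$\E\log|x-y|\ge-\log(2\rho)-1$ for every real $y$. The ratio
$\det\psi_i/\det\phi_i$ is the Gaussian entry $(\psi_i)_{MM}$ minus a function
of the other entries. So Jensen's inequality gives the first bound.

For the second, note that
$\E D_n/\E\tilde D=\tilde\E\prod_i|(\psi_i^{-1})_{MM}|^{n_i}$. Given the
eigenvalues $\lambda_p$ of $\psi_i$, the entry $(\psi_i^{-1})_{MM}$ is
distributed as $(\sum_px_p/\lambda_p)/\sum_px_p$, with independent standard
exponentials $x_p$. The mean logarithm of its modulus is therefore at least
$-\log\min_p|\lambda_p|-C\log N$. Since $\min_p|\lambda_p|\le\|\psi_i\|$ and
$\tilde\E\log\|\psi_i\|\le C$, Jensen's inequality gives the second bound.

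\subsection{Removing the tap}

The block $\psi'$ is the upper left corner of $\phi$ of size
$\lceil N/2\rceil$. By Eqs.~(\ref{tap}), (\ref{LD}) and (\ref{comp}),
$f(\psi')\to0$ in $\Pb_h$-probability as $N\to\infty$ and $h\to0$. In view of
Eq.~(\ref{norm}), $\eta$ may then be sent to zero. Thus all odd moments of the
corner tend to zero in probability.

The free compression theorem \cite{NS} transfers this to $\phi$. For tuples of
bounded operator norm with convergent moments, conjugated by a Haar unitary, it
states that the $k$-th free cumulants of the half-size corner converge in
probability to $2^{1-k}$ times the limiting cumulants of the tuple. By
compactness, the difference between the corner cumulants and $2^{1-k}$ times the
full ones tends to zero uniformly over bounded tuples. So the theorem applies
to $\Pb_h$ after conditioning on the unitary orbit.

Every partition of a set of odd size has a block of odd size. The
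moment--cumulant formulae therefore show that all odd moments tend to zero if
and only if all odd free cumulants do. Hence the odd moments of $\phi$ tend to
zero in probability, and in mean by Eq.~(\ref{norm}). Finally,
$Z_L(N,h)-Z_L(N,-h)$ is twice the sum of the odd terms in $Z_L(N,h)$. This
proves Theorem 1.

\section{Asymptotic analysis of the thirteen base chain}

For the chain (\ref{V13}) put $X_i=\phi_i/a$, $Y=X_1$ and $\ep=\sqrt w$. The
untapped weight is $e^{-N^2S/\ep^2}$, where
\begin{equation}
S=\sum_{i=1}^{13}\tr\omega(X_i)
+\frac\gamma2\sum_{l=1}^4\|Y-X_{3l-1}-X_{3l}-X_{3l+1}\|^2,\qquad
\omega(x)=\frac{x^2-1}2-\log|x|\ge\frac{(|x|-1)^2}2 .
\end{equation}
Thus $\tr\omega(X)\ge\frac12\|X-\sgn X\|^2$. In a ground state all $X_i^2=1$,
and each triple adds up to $Y$. Every hermitian involution $Y$ occurs, for
example with the triples $(Y,Y,-Y)$, so the energy does not select $Y$.

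The chain is suggested by a count of parameters, in units of $N^2$. A traceless
involution has $\frac12$ of them. A triple adding up to it is expected to have
$\frac32-1=\frac12$, which gives $\frac52$ for the chain. For $Y=1$ a triple is
$1-2P_j$ with $P_1+P_2+P_3=1$, and it has $\frac23$. The total is then
$\frac83>\frac52$. The set of ground states is singular, so the proof has to
replace this count by volume estimates which are uniform in $N$.

From now on, constants may depend on $a$ and $\gamma$ but not on $\ep$ or $N$.
It is assumed that $\ep$ is small and $N\ge1/\ep$. The notation $x\lesssim y$
means $x\le C^{N^2}y$, so factors such as $N^N$ and $\ep^{-N}$ are absorbed.
Lebesgue measure is normalized by $\int e^{-N^2\|X\|^2/2}dX=1$. A GUE matrix has
operator norm at most $C$ with probability at least $\frac12$. By scaling, an
operator norm ball of radius $\ep$ then has volume $\gtrsim\ep^{N^2}$.

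The set ${\cal J}_\tau$ of hermitian involutions with $\tr J=\tau$ is a
Grassmannian of real dimension $d=N^2(1-\tau^2)/2$. By Szarek's theorem
\cite{Sz}, its covering number at radius $\ep$ in the operator norm lies between
$(c/\ep)^d$ and $(C/\ep)^d$, with universal constants. In particular, an
$\ep$-ball in ${\cal J}_\tau$ has uniform probability $\gtrsim\ep^d$. Suppose
that $\sgn X\in{\cal J}_\tau$ and $0<b\le1$. Restricting a uniform
$J\in{\cal J}_\tau$ to the ball about $\sgn X$ gives
\begin{equation}
e^{-bN^2\|X-\sgn X\|^2/\ep^2}\lesssim
\ep^{-N^2(1-\tau^2)/2}\;\E_J\,e^{-bN^2\|X-J\|^2/2\ep^2}.
\label{smear}
\end{equation}

\subsection{A fourth moment bound}

Let $\Phi_\tau(H)=\E_J\,e^{\ii N\Tr HJ}$, with $J$ uniform in ${\cal J}_\tau$.
The main estimate is that, for a GUE matrix $H$,
\begin{equation}
\E\,|\Phi_\tau(H/\ep)|^4\lesssim\ep^{N^2(1-\tau^2)} .
\label{L4}
\end{equation}

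By the symmetry $J\to-J$, assume that $J=2P-1$ with $P$ of rank $k\le N/2$.
Put $q=N-2k=N|\tau|$, and let $y_1,\dots,y_N$ be the eigenvalues of $H$. The
Harish-Chandra--Itzykson--Zuber formula \cite{HCIZ} for a projection reads
\[
\E\,e^{s\Tr HP}=s^{-k(N-k)}\prod_{j=0}^{k-1}\frac{(N-k+j)!}{j!}
\sum_{|I|=k}\frac{e^{s\sum_{i\in I}y_i}}{\prod_{i\in I,\,j\notin I}(y_i-y_j)} .
\]
At $s=2\ii N$ the prefactor has modulus at most one. By the residue theorem the
sum equals, up to sign,
\[
\frac1{k!}\oint\prod_{p=1}^k
\frac{e^{sz_p}\,dz_p}{2\pi\ii\prod_j(z_p-y_j)}\ \prod_{p<r}(z_p-z_r)^2 .
\]
Take for the contour the boundary of the union of the unit discs about the
$y_j$. Its length is at most $2\pi N$. On it $|e^{sz}|\le e^{2N}$ and
$|z-y_j|\ge1$. With $x_p={\rm Re}\,z_p$ and $\ell(x)=\frac12\log(1+x^2)$,
\[
|z_p-z_r|\le2e^{\ell(x_p-x_r)},\qquad
|z_p-y_j|\ge2^{-1/2}e^{\ell(x_p-y_j)},\qquad
|y_i-y_j|\le e^{\ell(y_i-y_j)} .
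\]
The fourth power now combines with the Vandermonde determinant into a Coulomb
gas with charges $1$ and $-2$:
\[
|\Phi_\tau(H)|^4\prod_{i<j}(y_i-y_j)^2\lesssim\sup_{x_1,\dots,x_k}e^{{\cal I}},
\qquad
{\cal I}=\iint\ell(x-y)\,d\nu(x)\,d\nu(y),\qquad
\nu=\sum_j\delta_{y_j}-2\sum_p\delta_{x_p}.
\]

The total charge is $q$. Since
$\ell(x)=\int_0^\infty(1-\cos tx)e^{-t}dt/t$, the Fourier transform $\hat\nu$
gives
\[
{\cal I}=\int_0^\infty\big(q^2-|\hat\nu(t)|^2\big)e^{-t}\frac{dt}t .
\]
Split $e^{-t}$ into $e^{-t}-e^{-t/\ep}$ and $e^{-t/\ep}$. In the first part the
bracket is at most $q^2$. In the second part use
\[
q^2-|\hat\nu|^2\le2q(q-{\rm Re}\,\hat\nu)\le2q\sum_j(1-\cos ty_j).
\]
As $\ell(x)\le|x|$, the result is
\[
{\cal I}\le q^2\log(1/\ep)+2q\sum_j\ell(\ep y_j)
\le q^2\log(1/\ep)+2N^2\ep\|H\| .
\]
The normalizing constant of the GUE eigenvalue density is
$(2\pi)^{N/2}N^{-N^2/2}\prod_{j\le N}j!\gtrsim1$. After rescaling $H$,
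\[
\E|\Phi_\tau(H/\ep)|^4\lesssim\ep^{N^2-q^2}
\int e^{2N^2\ep\|H\|-N^2\ep^2\|H\|^2/2}\,d^Ny\lesssim\ep^{N^2-q^2-N},
\]
where $2t-t^2/2\le4-t^2/4$ was used. This proves Eq.~(\ref{L4}).

Let $J_j\in{\cal J}_{\tau_j}$, $j=0,\dots,3$, be independent and uniform. Put
$\Sigma=J_0-J_1-J_2-J_3$ and $c_0=\gamma/160$. Write
$e^{-c_0N^2\|\Sigma\|^2/\ep^2}$ as the GUE average of
$e^{\ii N\sqrt{2c_0}\Tr H\Sigma/\ep}$. H\"older's inequality and
Eq.~(\ref{L4}), with $\ep/\sqrt{2c_0}$ in place of $\ep$, give
\begin{equation}
\E\,e^{-c_0N^2\|\Sigma\|^2/\ep^2}
\lesssim\ep^{N^2\left(1-\frac14\sum_{j=0}^3\tau_j^2\right)} .
\label{ball}
\end{equation}
By unitary invariance this also holds with $J_0$ fixed.

\subsection{The weight of a triple}

Let $J_0=\sgn Y$ and $\tau=\tr J_0$. Integrating out one triple gives
\[
\Gamma(Y)=\int dY_1dY_2dY_3\,\exp\Big\{-\frac{N^2}{\ep^2}
\Big[\sum_j\tr\omega(Y_j)+\frac\gamma2\|Y-Y_1-Y_2-Y_3\|^2\Big]\Big\},
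\]
where $j$ runs from $1$ to $3$. Split this into $(N+1)^3$ parts according to
$\tau_j=\tr\sgn Y_j$, and apply Eq.~(\ref{smear}) with $b=\frac12$ to each
$Y_j$. Put $s=\tr\Sigma=\tau-\sum_j\tau_j$, so that $|s|\le\|\Sigma\|$. The
triangle inequality gives
\[
\frac14\sum_j\|Y_j-J_j\|^2+\frac\gamma2\Big\|Y-\sum_jY_j\Big\|^2
+\frac1{16}\|Y-J_0\|^2
\ge\frac18\sum_j\|Y_j-J_j\|^2+c_0\|\Sigma\|^2+c_0s^2 .
\]
The Gaussian integrals over the $Y_j$ contribute $(2\ep)^{3N^2}$, and
Eq.~(\ref{ball}) bounds the average over the $J_j$. The total power of
$\ep^{N^2}$ is
\[
3-\sum_j\frac{1-\tau_j^2}2+1-\frac{\tau^2}4-\sum_j\frac{\tau_j^2}4
=\frac52-\frac{\tau^2}4+\sum_j\frac{\tau_j^2}4
\ge\frac52-\frac{\tau^2}6-\frac{|s|}6 ,
\]
because $\sum_j\tau_j^2\ge(\tau-s)^2/3$. Since
$\ep^{-|s|/6}e^{-c_0s^2/\ep^2}\le C$, it follows that
\begin{equation}
\Gamma(Y)\lesssim\ep^{N^2(5/2-\tau^2/6)}\,e^{N^2\|Y-J_0\|^2/16\ep^2}.
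\end{equation}
Multiplying the four triples by the weight of $Y$ leaves the factor
$e^{-N^2\|Y-J_0\|^2/4\ep^2}$. It is integrated using Eq.~(\ref{smear}) with
$b=\frac14$, which gives
\begin{equation}
\int_{\tr\sgn Y=\tau}e^{-N^2S/\ep^2}\prod_idX_i
\lesssim\ep^{N^2\left[4\left(\frac52-\frac{\tau^2}6\right)+1-\frac{1-\tau^2}2\right]}
=\ep^{N^2\left(\frac{21}2-\frac{\tau^2}6\right)} .
\label{upper}
\end{equation}

\subsection{The normalization}

Write $N=r_1+r_2+r_3$, with the $r_j$ differing by at most one. Choose a maximal
$3\ep$-separated set, in operator norm, of projections $P_1$ of rank $r_1$. For
each of them choose such a set of projections $P_2\le1-P_1$ of rank $r_2$, and
put $P_3=1-P_1-P_2$. By Szarek's lower bound, the number of choices is at least
$(c/\ep)^{N^2-\sum r_j^2}\gtrsim\ep^{-2N^2/3}$.

The involutions $1-2P_j$ add up to $1$. Choosing the four triples independently
therefore gives $\gtrsim\ep^{-8N^2/3}$ ground states with $Y=1$. Around each
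take the product of thirteen operator norm balls of radius $\ep$. These sets are
disjoint, and $S\le C\ep^2$ on them. Hence
\begin{equation}
\int e^{-N^2S/\ep^2}\prod_idX_i\gtrsim\ep^{(13-8/3)N^2}=\ep^{31N^2/3}.
\label{lower}
\end{equation}
Dividing Eq.~(\ref{upper}) by Eq.~(\ref{lower}),
\begin{equation}
\Pb_0(\tr\sgn Y=\tau)\lesssim\ep^{N^2(1-\tau^2)/6}.
\label{select}
\end{equation}
For small $\ep$, nearly all the eigenvalues of $Y$ therefore lie in the same
well, in spite of their repulsion.

\section{Tapping the thirteen base chain}

\subsection{The two partition functions}

Fix a small $\delta$ and let
$\Omega_\pm=\{S\le\delta^2,\ \|Y\mp1\|\le\delta\}$. Since
$\|Y-J_0\|^2\le2S$ and $\min_\pm\|J_0\mp1\|^2\le2(1-\tau^2)$, a configuration
outside $\Omega_+\cup\Omega_-$ has $S>\delta^2/8$ or $1-\tau^2>\delta^2/8$. By
Eq.~(\ref{lower}) and $\int e^{-N^2S}\prod dX_i\lesssim1$, the first event has
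probability $\lesssim\ep^{-11N^2}e^{-N^2\delta^2/16\ep^2}$. The second is
controlled by Eq.~(\ref{select}). So for $\ep\le\ep_0(\delta)$,
\begin{equation}
1-\Pb_0(\Omega_+\cup\Omega_-)\le\big(C\ep^{\delta^2/48}\big)^{N^2}\le e^{-N^2}.
\label{out}
\end{equation}

Fix such an $\ep$ and apply the uniform tap $h>0$. By Eq.~(\ref{tap}), the
event in Eq.~(\ref{out}) remains negligible if $h$ is small enough, depending on
$\ep$. On $\Omega_-$ one has $\sum_i\tr X_i=-5+O(\delta)$, so
$\Pb_h(\Omega_-)\le e^{-4ahN^2}$. Thus $\Pb_h(\Omega_+)\to1$ as $N\to\infty$.
Moreover $V_{ii}\le a^2w$ and $m=13+13/w$. By Eq.~(\ref{norm}) it may therefore
be assumed that $\|X_i\|_{\op}\le C$, with $C$ independent of $w$.

On $\Omega_+$, write the signs of the three matrices of a triple as $1-2P_j$.
Then $\|P_1+P_2+P_3-1\|\le C\delta$, and for $i\ne j$,
\[
\|P_iP_j\|^2=\tr P_iP_j\le\tr P_i(P_1+P_2+P_3-1)\le C\delta .
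\]
Up to errors $O(\sqrt\delta)$ in $\|\cdot\|$, the factor which the triple
contributes to $\prod_i(1+\phi_i)$ is
\[
\prod_{j=1}^3(1+a-2aP_j)=(1+a)^3-2a(1+a)^2\sum_jP_j=(1+a)^2(1-a).
\]
The first base contributes $1+a$, so the observable equals
$(1+a)^9(1-a)^4+O(\sqrt\delta)$. The opposite tap follows from $\phi\to-\phi$.
Since $\delta$ is arbitrary, Theorem 2 is proved. For $a=\frac12$ the two
limiting values are about $2.40$ and $0.0099$.

Strong coupling can be traded for length. If each base is repeated $r$ times,
with $W_i=rw$, the measure is unchanged. So for any prescribed common value of
the $W_i$, some chain of length $13r$ breaks the symmetry.

\subsection{Glassy chains}

Take $n$ independent copies of the chain, with first matrices
$Y^{(1)},\dots,Y^{(n)}$. By Theorem 2, for small $w$, infinitesimal taps select
$2^n$ different states at planar order. For any fixed real $K_{pq}$ and $b_p$,
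let
\[
{\cal H}(Y)=\sum_{p<q}K_{pq}\tr Y^{(p)}Y^{(q)}+\sum_pb_p\tr Y^{(p)} .
\]
For small $w$, multiplying the weight by $e^{N^2{\cal H}}$ gives another model
of the form (\ref{model}), of length $13n$. The change in the logarithm of its
normalization satisfies
\begin{equation}
\lim_{w\to0}\ \limsup_{N\to\infty}
\Big|\frac1{N^2}\log\langle e^{N^2{\cal H}}\rangle_0
-\max_{\sigma\in\{\pm1\}^n}{\cal H}(\sigma)\Big|=0 .
\label{ising}
\end{equation}
Indeed, by Eq.~(\ref{out}) and symmetry, each event $\prod_p\Omega_{\sigma_p}$
has probability at least $3^{-n}$. On it ${\cal H}={\cal H}(\sigma)+O(\delta)$,
with constants which now also depend on $n,K,b$. Next,
$|{\cal H}|\le C(1+w\tr R)$ and $wm\le C$, so Eq.~(\ref{gamma}) gives
$\langle e^{2N^2{\cal H}}\rangle_0\lesssim1$. By the Cauchy--Schwarz inequality
and Eq.~(\ref{out}), all other configurations contribute
$\lesssim\ep^{N^2\delta^2/96}$. This is negligible for small $\ep$, which proves
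Eq.~(\ref{ising}).

\section{Conclusions}

The tapping of the Penner matrix model of RNA has been studied for unequal
pairing weights, at fixed length, with $V$ positive semi-definite and $W_i>0$.
The findings are the following. (i) If the weights are non-negative, as
Boltzmann factors are, the equilibrium planar partition function forgets the
sign of the tap. This holds for every sequence and every strength of the Penner
interaction. (ii) Arbitrarily small negative weights allow thirteen bases to
remember the sign, once the interaction is strong enough. The cause is the large
number of ways in which three projections add up to the identity. (iii) With
negative weights, and in the strong coupling limit, the model contains the
ground state problem of every finite Ising spin glass. In this sense the glassy
behavior proposed in \cite{GBD} does occur in the multi-matrix model.

Theorem 1 does not exclude metastable states, and it does not assert that the
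even moments have unique limits. Since the sign of any $\phi_i$ can be reversed,
it does show that a chain which remembers a tap needs at least three bases. The
shortest such chain has length between three and thirteen, and its determination
is left open.

\begin{thebibliography}{99}

\bibitem{OZ} H. Orland and A. Zee, Nucl. Phys. B {\bf 620}, 456 (2002);
G. Vernizzi, H. Orland and A. Zee, Phys. Rev. Lett. {\bf 94}, 168103 (2005).

\bibitem{GBD} I. Garg, P. Bhadola and N. Deo, \emph{Non-linear interaction in
random matrix models of RNA}, arXiv:1103.5601.

\bibitem{BDJT} R. C. Brower, N. Deo, S. Jain and C.-I Tan, Nucl. Phys. B
{\bf 405}, 166 (1993); N. Deo, \emph{Glassy random matrix models},
arXiv:cond-mat/0204072. See also G. Bonnet, F. David and B. Eynard, J. Phys. A
{\bf 33}, 6739 (2000).

\bibitem{GS} A. Guionnet and D. Shlyakhtenko, Geom. Funct. Anal. {\bf 18}, 1875
(2009).

\bibitem{Gui} A. Guionnet, Commun. Math. Phys. {\bf 244}, 527 (2004),
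arXiv:math/0211131.

\bibitem{VW} C. Vafa and E. Witten, Nucl. Phys. B {\bf 234}, 173 (1984);
E. H. Lieb, Phys. Rev. Lett. {\bf 62}, 1201 (1989).

\bibitem{KZ} V. Kazakov and Z. Zheng, JHEP {\bf 06}, 030 (2022);
W. Li, arXiv:2407.08593.

\bibitem{DG} M. D'Arcangelo and S. Gnutzmann, arXiv:2601.14141.

\bibitem{Vil} J. Villain, R. Bidaux, J.-P. Carton and R. Conte, J. Physique
{\bf 41}, 1263 (1980).

\bibitem{BHN} G. Bhanot, U. M. Heller and H. Neuberger, Phys. Lett. B {\bf 113},
47 (1982).

\bibitem{BH} E. Br\'ezin and S. Hikami, Commun. Math. Phys. {\bf 214}, 111
(2000).

\bibitem{MM} E. Meckes and M. Meckes, Electron. Commun. Probab. {\bf 18}, no. 78
(2013).

\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of
Free Probability} (Cambridge, 2006), Lecture 14. The matrix form uses the
asymptotic freeness theorem of D. Voiculescu, Invent. Math. {\bf 104}, 201
(1991); see G. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to
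Random Matrices} (Cambridge, 2010), Sec.~5.4.

\bibitem{Sz} S. J. Szarek, \emph{Metric entropy of homogeneous spaces},
arXiv:math/9701213, Theorem 8.

\bibitem{HCIZ} Harish-Chandra, Amer. J. Math. {\bf 79}, 87 (1957);
C. Itzykson and J.-B. Zuber, J. Math. Phys. {\bf 21}, 411 (1980).

\end{thebibliography}

\end{document}
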